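\documentclass[12pt,a4paper]{article}
\usepackage[english]{babel}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\newtheorem{Th}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{Cor}{Corollary}
\newtheorem{Prop}{Proposition}
\newtheorem{RMQ}{Remark}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbf{1}_{\{#1\}}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}

\begin{document}
\title{A necessary and sufficient condition for Stone's rate in fixed-design
regression with $\phi$-mixing random fields}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An $s$-H\"older function is observed on a regular grid of $n^d$ points. The
errors range over all centered stationary random fields with
$\|\varepsilon_0\|_p\le1$, where $1<p\le\infty$, whose mixing coefficients
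$\phi_{\infty,1}(k)$ are bounded by a given nonincreasing sequence
$\theta(k)$. We prove that the minimax risk in the uniform norm has the
classical order $\rho_n=(n^{-d}\log n)^{s/(2s+d)}$ if and only if
$$
\sum_{k\ge1}k^{d/2-1}\theta(k)<\infty\quad\text{and}\quad
\Big(\frac{1+\sum_{k\le n}k^{d-1}\theta(k)}{n^d}\Big)^{1-1/p}=O[\rho_n].
$$
Under a regularity assumption on $\theta$, which every negative power
satisfies, we also find the exact order of the risk when these conditions
fail. The lower bounds hold for all estimators. They come from a
hierarchical Gibbs field and from fractal percolation.

\medskip\noindent
{\em AMS Subject Classifications}: 60G60, 62G08, 62C20.\\
{\em Short title:} Stone's rate for $\phi$-mixing random fields.
\end{abstract}

\section{Introduction}
Images and other gridded data are usually corrupted by errors which interact
in space. One would like to know how much interaction can be tolerated before
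it slows down the recovery of the signal. We study this question in the model
\begin{equation}\label{model}
Y_i=g(i/n)+\varepsilon_i,\qquad i\in\Lambda_n=\{1,\dots,n\}^d,
\end{equation}
where $g$ has H\"older smoothness $s>0$ and $(\varepsilon_i)_{i\in\Z^d}$ is a
centered, strictly stationary random field. The benchmark is the uniform rate
found by Stone \cite{Stone} for independent errors,
$$
\rho_n=\left(\frac{\log n}{n^d}\right)^{s/(2s+d)}.
$$

El Machkouri \cite{EM07} asked for conditions on the errors under which this
rate survives. He considered Lipschitz functions and the kernel estimator
\begin{equation}\label{kernel}
g_n(x)=\frac{\sum_{i\in\Lambda_n}Y_i\,K((x-i/n)/h_n)}
{\sum_{i\in\Lambda_n}K((x-i/n)/h_n)}.
\end{equation}
Using inequalities from \cite{De01,EM02}, he obtained Stone's rate for bounded
errors satisfying a projective criterion, and in particular when
$\sum_kk^{d-1}\phi_{\infty,1}(k)<\infty$. His bounds lose a power of $\log n$
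under exponential moments and a power of $n$ under polynomial moments. Other
sufficient conditions for uniform rates of kernel methods with mixing data can
be found in Carbon et al.\ \cite{CTW}, Hansen \cite{Hansen}, Kurisu
\cite{Kurisu} and Matsuoka and Torrent \cite{MT}. In the other direction, Hall
and Hart \cite{HH}, Wang \cite{Wang} and Johnstone and Silverman \cite{JS}
showed that long memory slows down estimation in a fixed design. Their lower
bounds rest on Gaussian or linear models, and they do not tell us which
$\phi$-mixing rates are needed.

We answer the question completely for the coefficients $\phi_{\infty,1}$. For
every nonincreasing bound on these coefficients, every moment order
$1<p\le\infty$, every smoothness and every dimension, we give a necessary and
sufficient condition for Stone's rate to be the minimax rate (Theorem
\ref{th-iff}). There are exactly two obstructions. The first one hides the
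local shape of $g$ and does not depend on $p$. The second one hides an
additive constant and involves the moments and the mixing rate together. For
regular mixing rates we compute the cost of each (Theorem \ref{th-rate}).

The closest earlier work on the side of upper bounds is that of Blanchard,
Carpentier and Zadorozhnyi \cite{BCZ}. They extend to random fields ideas of
McLeish \cite{McLeish} and of Peligrad, Utev and Wu \cite{PUW}. They show that
unweighted sums of a bounded field over cubes behave as in the independent
case when projective coefficients decay like $k^{-a}$ with $a>d/2$. They also
give the sharp order for $a<d/2$, and a bound with an additional factor
$(\log n)^{d/2+1}$ for $a=d/2$. Thus the exponent $d/2$ is already present in
their work. To reach the exact boundary we need a more precise inequality
(Proposition \ref{prop-exp}), in which this factor becomes $\log n$. The main
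difficulty, however, is the converse. A field with a large variance proves
nothing there, since a nonlinear estimator might remove the dependent part of
the noise. We have to construct bounded stationary fields whose conditional
laws are controlled uniformly in the conditioning, and which still carry
little information on smooth shifts.

Section 2 fixes the notations and lists the conditions. The results are stated
in Section 3 and proved in Section 4.

\section{Notations and Assumptions}
For $i\in\Z^d$ we write $|i|=\max_l|i_l|$. For $\Gamma\subset\Z^d$ we write
$\sharp\Gamma$ for its cardinality and
$\F_\Gamma=\sigma(\varepsilon_i;\,i\in\Gamma)$. For a finite family of reals
$a=(a_i)$ we set $|a|_1=\sum|a_i|$ and $|a|_2=(\sum a_i^2)^{1/2}$. The
Euclidean norm of a vector is $\|\cdot\|$, and $\|f\|_\infty$ is the supremum
of a function $f$ on $[0,1]^d$. The letters $c,C$ stand for positive constants
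which may change from line to line, and $u_n\asymp v_n$ means
$cv_n\le u_n\le Cv_n$ for large $n$. We adopt the convention $1/\infty=0$.

For two $\sigma$-algebras let
$\phi(\mathcal U,\mathcal V)=\sup_{V\in\mathcal V}
\|\P(V|\mathcal U)-\P(V)\|_\infty$. For a stationary field, the coefficient
used in \cite{De98,EM07} is
$$
\phi_{\infty,1}(k)=\phi\big(\F_{\{i;\,|i|\ge k\}},\F_{\{0\}}\big),
\qquad k\ge1.
$$
As in these papers, $V_i^k$ is the set of sites $j$ which precede $i$ in the
lexicographic order and satisfy $|j-i|\ge k$.

Fix $s,B>0$ and $1<p\le\infty$, and let $m=\lceil s\rceil-1$. Throughout the
paper $\theta:\{1,2,\dots\}\to[0,1]$ is an arbitrary nonincreasing sequence.
Our assumptions on the model are as follows.
\begin{itemize}
\item[\textbf{A1)}] The function $g$ belongs to the set $\Sigma$ of functions
on $[0,1]^d$ whose partial derivatives of order $0,\dots,m$ are bounded by
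$B$, those of order $m$ being $(s-m)$-H\"older with constant $B$.
\item[\textbf{A2)}] The error field belongs to the set $\Err_p(\theta)$ of
centered stationary fields such that $\|\varepsilon_0\|_p\le1$ and
$\phi_{\infty,1}(k)\le\theta(k)$ for all $k\ge1$.
\end{itemize}
The minimax risk is
$$
R_n=\inf_{\hat g}\ \sup_{g\in\Sigma}\ \sup_{\varepsilon\in\Err_p(\theta)}
E\|\hat g-g\|_\infty ,
$$
the infimum being taken over all estimators based on (\ref{model}). For
$n\ge3$ let $\nu_n=n(\log n)^{-1/d}$ and
$$
\Theta(L)=1+\sum_{k\le L}k^{d/2-1}\theta(k),\qquad
\pi_n=\frac1{n^d}\Big(1+\sum_{k\le n}k^{d-1}\theta(k)\Big),
$$
\begin{equation}\label{def-r}
r_n=\min_{1\le L\le\nu_n}\left\{\Big(\frac L{\nu_n}\Big)^{s}
+\frac{\Theta(L)}{L^{d/2}}\right\}.
\end{equation}
We denote by $L_n$ an integer at which the minimum over integers $L$ is
attained. Since $\theta$ is monotone, we have
\begin{equation}\label{elementary}
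\theta(L)\le CL^{-d/2}\Theta(L),\qquad
c\,\theta(n)\le\pi_n\le n^{-d/2}\Theta(n)\le Cr_n,\qquad r_n\ge c\rho_n .
\end{equation}
If $\Theta$ is bounded then $r_n\asymp\rho_n$. We shall refer to three
conditions.
\begin{itemize}
\item[\textbf{C1)}] $\sum_{k\ge1}k^{d/2-1}\theta(k)<\infty$.
\item[\textbf{C2)}] $\pi_n^{1-1/p}=O[\rho_n]$.
\item[\textbf{C3)}] There are $\gamma,C>0$ such that
$\theta(k')\le C(k/k')^\gamma\theta(k)$ whenever $k'\ge k$.
\end{itemize}

\begin{RMQ}\label{rmq-p}{\em
By (\ref{elementary}), \textbf{C1)} implies \textbf{C2)} as soon as
$p\ge1+2s/d$. This covers bounded errors. It also covers errors with a finite
variance when $s=1$ and $d\ge2$. On the other hand \textbf{C2)} always forces
$p\ge(2s+d)/(s+d)$.}
\end{RMQ}

\section{Main results}
The first theorem needs no regularity of $\theta$.

\begin{Th}\label{th-iff}
Let $s>0$, $1<p\le\infty$, and let $\theta$ be nonincreasing.
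\begin{itemize}
\item[\textbf{1)}] We have $R_n\asymp\rho_n$ if and only if \textbf{C1)} and
\textbf{C2)} both hold.
\item[\textbf{2)}] If \textbf{C1)} fails, there is a single field in
$\Err_\infty(\theta)$, not depending on $n$, for which
$$
\lim_{n\to\infty}\ \rho_n^{-1}\inf_{\hat g}\sup_{g\in\Sigma}
E\|\hat g-g\|_\infty=\infty,
$$
even though the estimators may use the law of this field.
\end{itemize}
\end{Th}

\begin{Th}\label{th-rate}
Assume that \textbf{C3)} holds. If $2<p<\infty$, assume moreover that $\theta$
is regularly varying. Then
$$
R_n\asymp r_n+\pi_n^{1-1/p}.
$$
\end{Th}

For polynomial mixing rates the two theorems read as follows.

\begin{Cor}\label{cor}
Let $\theta(k)=k^{-a}$ with $a>0$. Then $R_n\asymp r_n+\pi_n^{1-1/p}$, where
$$
r_n\asymp\begin{cases}
(n^{-d}\log n)^{s/(2s+d)}&\text{if }a>d/2,\\
(n^{-d}\log^3n)^{s/(2s+d)}&\text{if }a=d/2,\\
(n^{-d}\log n)^{as/(d(a+s))}&\text{if }a<d/2,
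\end{cases}
\qquad
\pi_n\asymp\begin{cases}
n^{-d}&\text{if }a>d,\\
n^{-d}\log n&\text{if }a=d,\\
n^{-a}&\text{if }a<d.
\end{cases}
$$
Stone's rate is the minimax rate if and only if
$$
a>\frac d2\qquad\text{and}\qquad
\Big(1-\frac1p\Big)\min(a,d)\ge\frac{ds}{2s+d}.
$$
\end{Cor}

\begin{RMQ}{\em
Take a Lipschitz image, that is $d=2$ and $s=1$. The mixing condition of
\cite{EM07} gives Stone's rate for bounded errors when $a>2$. By Corollary
\ref{cor}, a finite variance and $a>1$ are enough. When $a=1$ no estimator
attains this rate over the class, even for bounded errors.}
\end{RMQ}

The upper bounds are achieved by a local fit with Huber's loss \cite{Huber},
followed by one global correction. Let $\psi(t)=\max(-4,\min(t,4))$ and
$\Psi(t)=\int_0^t\psi$. Divide $[0,1]^d$ into cubes $I$ of side
$h=1/\lfloor\nu_n/L_n\rfloor$. On each $I$ choose a polynomial $P$ of degree
at most $m$ which minimizes $\sum_{i/n\in I}\Psi(Y_i-P(i/n))$. Let $\hat g_n$
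be the resulting piecewise polynomial, truncated at the levels $\pm(B+1)$, and
put
$$
\tilde g_n=\hat g_n+\frac1{n^d}\sum_{i\in\Lambda_n}\big(Y_i-\hat g_n(i/n)\big).
$$

\begin{Prop}\label{prop-upper}
Under \textbf{A1)} and \textbf{A2)}, for large $n$,
$E\|\tilde g_n-g\|_\infty\le C(r_n+u_n)$, where $C$ depends only on $d,s,B$
and
$$
u_n=\pi_n^{1-1/p}\ \text{ if }p\le2,\qquad
u_n=n^{-d/2}\Big(1+\sum_{k\le n}k^{d/2-1}\theta(k)^{1-1/p}\Big)\ \text{ if }p>2.
$$
\end{Prop}

The proof uses the following inequality, in which stationarity plays no role.

\begin{Prop}\label{prop-exp}
Let $(X_i)_{i\in\Z^d}$ be a random field such that, for all $i$ and all
$k\ge1$,
\begin{equation}\label{proj}
|X_i|\le1\qquad\text{and}\qquad
\|E(X_i\,|\,X_j;\,j\in V_i^k)\|_\infty\le\theta(k).
\end{equation}
There is $C$ depending only on $d$ such that, for every finitely supported
$(a_i)$, every integer $L\ge1$ and every $t>0$,
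$$
\P\Big(\Big|\sum_ia_iX_i\Big|>\theta(L)|a|_1+C\,\Theta(L)|a|_2\sqrt t\Big)
\le2e^{-t}.
$$
\end{Prop}

For bounded errors and $s\le1$, the kernel estimator is already optimal.

\begin{Cor}\label{cor-kernel}
Let $s\le1$. Assume that $K$ vanishes outside $[-1,1]^d$, and that on this
cube it is Lipschitz and bounded below by a positive constant. Take
$h_n=L_n/\nu_n$ in (\ref{kernel}). If the errors satisfy (\ref{proj}), then
$\sup_{g\in\Sigma}\|g_n-g\|_\infty=O[r_n]$ almost surely, and also in
expectation with a constant which does not depend on the field.
\end{Cor}

\begin{RMQ}{\em
Every field in $\Err_\infty(\theta/2)$ satisfies (\ref{proj}). Hence, for
$p=\infty$ and $s\le1$, Theorems \ref{th-iff} and \ref{th-rate} also hold for
the class of centered stationary fields satisfying (\ref{proj}), which
contains the martingale-difference fields bounded by $1$.}
\end{RMQ}

\begin{RMQ}{\em
The bandwidths depend on $s$ and $\theta$; adaptation is not studied here. The
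lower bounds concern $\phi_{\infty,1}$, and we do not claim that the fields
constructed below are mixing in a stronger sense.}
\end{RMQ}

\section{Proofs}
We use three known inequalities. The first two are due to Serfling
\cite{Serfling} and Peligrad \cite{Peligrad}. If $X$ is $\mathcal U$-measurable
and $X'$ is $\mathcal V$-measurable, then
\begin{align}
\|E(X'|\mathcal U)-EX'\|_p&\le2\phi(\mathcal U,\mathcal V)^{1-1/p}\|X'\|_p,
\label{serfling}\\
|\Cov(X,X')|&\le2\sqrt{\phi(\mathcal U,\mathcal V)\phi(\mathcal V,\mathcal U)}\,
\|X\|_2\|X'\|_2.\label{peligrad}
\end{align}
The third is due to Brascamp and Lieb \cite{BL}. Consider a probability density
on a Euclidean space proportional to $\exp(-\frac12\langle x,Ax\rangle-V(x))$,
where $A$ is positive definite and $V$ is convex, possibly infinite outside a
convex set. Then, for every Lipschitz function $f$,
\begin{equation}\label{BL}
\Var f\le E\langle\nabla f,A^{-1}\nabla f\rangle .
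\end{equation}
Suppose moreover that $V$ is even. Applying (\ref{BL}) to the exponential tilts
of the density bounds the second derivative of the log-Laplace transform, and
gives
\begin{equation}\label{BL2}
Ee^{\langle y,x\rangle}\le e^{\langle y,A^{-1}y\rangle/2}\quad\text{for all }y.
\end{equation}

\subsection{Proof of Proposition \ref{prop-exp}}
We add the sites in lexicographic order, as Dedecker \cite{De98,De01} does.
The induction is run for all weights at once, so that it also controls the
local sums which appear along the way.

Choose $J\ge0$ with $2^{J-1}<L\le2^J$. Put $\theta_j=\theta(2^j)$,
$n_j=2^{(j+2)d}$ and
$$
\sigma=15\Big(1+\sum_{j=0}^Jn_j^{1/2}\theta_j\Big)\le C\Theta(L).
$$
For a finite set $\Gamma$ and $a\in\R^\Gamma$, let $a^{i,j}$ be the restriction
of $a$ to $\Gamma\cap(V_i^{2^j}\setminus V_i^{2^{j+1}})$, and define
$$
G_\Gamma(a)=\sum_{i\in\Gamma}\Big[\theta_J|a_i|+\frac{a_i^2}2
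+e^2\sigma\sum_{j<J}\theta_j\big(n_j^{1/2}a_i^2+n_j^{-1/2}|a^{i,j}|_2^2\big)\Big].
$$
The set $V_i^{2^j}\setminus V_i^{2^{j+1}}$ has at most $n_j$ points, and a
given site belongs to it for at most $n_j$ values of $i$. Since $2e^2<15$,
\begin{equation}\label{diagonal}
G_\Gamma(a)=\sum_{i\in\Gamma}(\theta_J|a_i|+w_ia_i^2)\quad\text{with }
0\le w_i\le\sigma^2,
\end{equation}
where $w_i$ does not depend on $a$. We show by induction on $\sharp\Gamma$ that
\begin{equation}\label{induction}
E\exp\Big(\sum_{i\in\Gamma}a_iX_i\Big)\le e^{G_\Gamma(a)}\quad
\text{for all }a\in\R^\Gamma.
\end{equation}
This is clear for the empty set. Otherwise let $i$ be the last site of
$\Gamma$, let $G=G_{\Gamma\setminus\{i\}}(a)$, and let $S_j$ be the sum of the
$a_kX_k$ over $k\in\Gamma\cap V_i^{2^j}$. The induction hypothesis and
(\ref{diagonal}) give $Ee^{S_j}\le e^G$. We claim that, for $j<J$,
\begin{equation}\label{claim}
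E|e^{S_j}-e^{S_{j+1}}|\le2e^2r\,e^G,\qquad\text{where }r=\sigma|a^{i,j}|_2 .
\end{equation}
Only the case $0<r<1$ requires a proof. With $Z=S_j-S_{j+1}$, convexity gives
$|e^Z-1|\le r(e^{Z/r}+e^{-Z/r})$. Apply the induction hypothesis to the weights
of $S_{j+1}\pm Z/r$. By (\ref{diagonal}), the corresponding exponent is at most
$$
G+\frac{\sigma^2|a^{i,j}|_2^2}{r^2}+\frac{\theta_J|a^{i,j}|_1}r
\le G+1+\frac{\theta_Jn_j^{1/2}}\sigma\le G+2 .
$$
This proves (\ref{claim}). Now write
$e^{S_0}=e^{S_J}+\sum_{j<J}(e^{S_j}-e^{S_{j+1}})$. The $j$-th difference is a
function of the variables in $V_i^{2^j}$, so (\ref{proj}) yields
$$
|E(X_ie^{S_0})|\le e^G\Big(\theta_J+2e^2\sigma\sum_{j<J}\theta_j|a^{i,j}|_2\Big).
$$
Since $e^{a_iX_i}\le\cosh a_i+X_i\sinh a_i$, we obtain
$$
Ee^{S_0+a_iX_i}\le e^{G+a_i^2/2}
\Big(1+\theta_J|a_i|+2e^2\sigma\sum_{j<J}\theta_j|a_i|\,|a^{i,j}|_2\Big)
\le e^{G_\Gamma(a)},
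$$
which is (\ref{induction}). The proposition follows from (\ref{diagonal}),
(\ref{induction}) and Chernoff's bound.\hfill$\Box$

\subsection{Proof of Proposition \ref{prop-upper}}
{\em The local fit.} As $E|\varepsilon_0|\le1$, we have
$|E\psi(\varepsilon_0-\mu)+\mu|\le1$ for $|\mu|\le1$. So there is
$\mu\in[-1,1]$ with $E\psi(\varepsilon_0-\mu)=0$. The function
$F(t)=E\psi(\varepsilon_0-\mu+t)$ is $1$-Lipschitz and vanishes at $0$. On
$[-1,1]$ its derivative is at least $\P(|\varepsilon_0|<2)\ge1/2$. We prove
that
\begin{equation}\label{local}
E\|\hat g_n-g-\mu\|_\infty\le Cr_n .
\end{equation}
Let $t=C_1r_n$, where $C_1$ is a large constant. Because of the truncation we
may assume that $t\le1$. Fix a cube $I$. It contains
$N\asymp(nh)^d\asymp L_n^d\log n$ design points. Let $P^*$ be a Taylor
polynomial of $g+\mu$ of degree $m$ on $I$, so that $|g+\mu-P^*|\le Ch^s\le Cr_n$
there. For a polynomial $P$ of degree at most $m$ with $\sup_I|P|=1$, set
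$P_i=P(i/n)$ and
$$
\Delta(P)=\frac1N\sum_{i/n\in I}\psi\big(Y_i-P^*(i/n)-tP_i\big)P_i .
$$
Since $nh\to\infty$, Riemann sums and the equivalence of norms give
$N^{-1}\sum P_i^2\ge c$ for large $n$. Consequently
$$
E\Delta(P)\le\frac1N\sum F(-tP_i)P_i+Cr_n\le-ct/2+Cr_n .
$$
The variables $\psi(Y_i-P^*(i/n)-tP_i)/8$ take values in an interval of length
one. After centering they satisfy (\ref{proj}), by \textbf{A2)}. Apply
Proposition \ref{prop-exp} with $a_i=8P_i/N$ and $L=L_n$. In view of
(\ref{elementary}), for every $b>0$ we have $\Delta(P)-E\Delta(P)\le C_br_n$
outside an event of probability $2n^{-b}$.

The map $\Delta$ is $5$-Lipschitz for the uniform norm on $I$. The polynomials
$P$ admit an $n^{-d}$-net of polynomial size, and there are at most $n^d$
cubes. Choose $b$ and then $C_1$ large enough. With probability at least
$1-n^{-d}$ we then have $\Delta(P)<0$ for all $P$ and all $I$. On this event
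the convex criterion is strictly increasing in the direction $P$ at each point
$P^*+tP$. Its minimizers therefore lie within $t$ of $P^*$, and (\ref{local})
follows.

{\em The correction.} Let
$\bar\varepsilon=n^{-d}\sum_{i\in\Lambda_n}\varepsilon_i$. By construction
$$
\|\tilde g_n-g\|_\infty\le2\|\hat g_n-g-\mu\|_\infty+|\bar\varepsilon| ,
$$
and it remains to show that $E|\bar\varepsilon|\le Cu_n$.

Let $p\le2$. Truncate the errors at a level $x>0$ and apply (\ref{peligrad}) to
each pair of sites. This gives
$E|\bar\varepsilon|\le C(\pi_nx^{2-p})^{1/2}+2x^{1-p}$, and we take
$x=\pi_n^{-1/p}$.

Let $p>2$. Denote by $\sigma$ the maximum of
$(\sharp\Gamma)^{-1/2}\|\sum_{i\in\Gamma}\varepsilon_i\|_2$ over the nonempty
subsets $\Gamma$ of $\Lambda_n$. Expand the square for a maximizing set and,
for each $i$, group the other sites $k$ according to $2^j\le|k-i|<2^{j+1}$.
The sum over such a group has $L^2$ norm at most $\sigma2^{(j+2)d/2}$. By
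(\ref{serfling}),
$$
\sigma^2\le1+2\sigma\sum_{2^j<n}2^{(j+2)d/2}\theta(2^j)^{1-1/p}.
$$
Hence $\|\bar\varepsilon\|_2\le n^{-d/2}\sigma\le Cu_n$.\hfill$\Box$

\subsection{Errors which hide the local shape}
We use a random dyadic grid. Let $\omega_l$ be uniform on
$\{0,\dots,2^l-1\}^d$, with $\omega_{l+1}\equiv\omega_l$ modulo $2^l$, and let
$\omega=(\omega_l)_{l\ge0}$. The cubes $\omega_l+2^lz+[0,2^l)^d$, $z\in\Z^d$,
are said to have level $l$. We identify a cube with its set of lattice points
when no confusion can arise. These cubes form nested partitions $\D_l$, whose
joint law is invariant under $\Z^d$. The cube of level $l$ containing $i$ is
denoted by $Q_l(i)$. Note that
\begin{equation}\label{cube}
Q_l(0)\subset\{i;\,|i|<k\}\qquad\text{whenever }2^l\le k .
\end{equation}

Let $(\tau_j)_{j\ge1}$ be nonnegative numbers and set
$$
T_j=1+\sum_{l=1}^j2^{ld/2}\tau_l,\qquad b_j=2^{-jd/2}T_j\qquad(j\ge0).
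$$
In this subsection we assume that, for some $C_0\ge1$ and $\gamma>0$,
\begin{equation}\label{growth}
b_{j'}\le C_02^{-\gamma(j'-j)}b_j\qquad\text{for all }j'\ge j\ge0 .
\end{equation}
Constants may depend on $C_0$ and $\gamma$, but not otherwise on $(\tau_j)$.

The building block is a variant of Dyson's hierarchical model \cite{Dyson}.
With quadratic interactions it would be Gaussian, and distant spins could exert
an unbounded force on a given site. We make the interactions linear beyond a
threshold, which bounds this force and preserves log-concavity. The spins take
values in $\R^D$, where $D-1$ is the number of monomials of degree at most
$d+1$ in $d$ variables.

\begin{lemma}\label{lem-gibbs}
Let $Q$ be a cube of level $J\ge0$. There is an even convex function $U$ on
$(\R^D)^Q$, of class $C^1$ on $\{\max_i\|x_i\|<2\}$ and infinite elsewhere,
such that the random vector $W$ with density proportional to $e^{-U}$ has the
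following properties. The constants do not depend on $J$.
\begin{itemize}
\item[\textbf{1)}] The law of $W_i$ is rotation invariant and does not depend
on $i$. For $0<t\le1$ we have $\P(\|W_i\|>2-t)\le Ce^{-1/t}$.
\item[\textbf{2)}] If $i\in Q$, $l<J$ and $f$ is $1$-Lipschitz, then almost
surely
$$
\big|E\big(f(W_i)\,|\,W_k;\,k\notin Q_l(i)\big)-Ef(W_i)\big|\le C\sum_{j>l}\tau_j .
$$
\item[\textbf{3)}] Let $v\in\R^D$ with $\|v\|\le b_J/(2C_0)$, and let
$\mathbf v$ be the configuration equal to $v$ at every site. Then
$$
E\Big[\big(U(W+\mathbf v)-U(W)-\langle\nabla U(W),\mathbf v\rangle\big)
\ind{\max_i\|W_i\|\le2-2\|v\|}\Big]\le C\,\frac{2^{Jd}\|v\|^2}{T_J^2}.
$$
\end{itemize}
\end{lemma}

\noindent{\em Proof of Lemma \ref{lem-gibbs}.}
{\em Parameters.} Let $\eta>0$ be a small constant, to be fixed below. For
$0\le j\le J$ put
$$
\ell_j=1+\log(T_J/T_j),\qquad\sigma_j=\eta T_j/\ell_j,
$$
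and let $\kappa_j=\sigma_{j-1}^{-2}-\sigma_j^{-2}\ge0$ for $j\ge1$. If
$j\le j'\le J$ then $\ell_j/\ell_{j'}\le1+\log(T_{j'}/T_j)\le C(1+j'-j)$.
Together with (\ref{growth}), this gives $\sigma_j\le C\sigma_{j-1}$ and
\begin{equation}\label{var}
\sum_{j'=j}^J\sigma_{j'}^22^{-j'd}=\eta^2\sum_{j'=j}^J\frac{b_{j'}^2}{\ell_{j'}^2}
\le C\eta^2\,\frac{b_j^2}{\ell_j^2},
\end{equation}
with constants which do not depend on $\eta$. The derivative of
$t\mapsto t/(1+\log(T_J/t))$ is at most $2/\ell_j$ on $(0,T_j]$. Since
$\kappa_j\le2(\sigma_j-\sigma_{j-1})\sigma_{j-1}^{-3}$, we deduce that
\begin{equation}\label{kappa}
\kappa_j\le C\eta^{-2}\,\ell_j^2\,\frac{T_j-T_{j-1}}{T_j^3},
\qquad\text{and so}\qquad\sigma_j^2\kappa_jb_j\le C\tau_j .
\end{equation}

{\em The potential.} For $y\in\R^D$ let
$F_j(y)=\frac12\|y\|^2-\frac12(\|y\|-b_j)_+^2$. This function is
$b_j$-Lipschitz, and its Hessian lies between $0$ and the identity. Let
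$w(y)=0$ if $\|y\|\le1$, $w(y)=(2-\|y\|)^{-1}-\|y\|$ if $1<\|y\|<2$, and
$w(y)=\infty$ otherwise. The function $w$ is convex. On $\{\|y\|<2\}$ it is
$C^1$, it satisfies $w(y)\ge(2-\|y\|)^{-1}-2$, and its Hessian is at most
$2(2-\|y\|)^{-3}\ind{\|y\|>1}$. Write $\bar x_{Q'}$ for the average of $x$ over
a cube $Q'$, and define
\begin{equation}\label{U1}
U(x)=\sum_{i\in Q}\Big(\frac{\|x_i\|^2}{2\sigma_0^2}+w(x_i)\Big)
-\sum_{j=1}^J\kappa_j2^{jd}\sum_{Q'\in\D_j,\,Q'\subset Q}F_j(\bar x_{Q'}).
\end{equation}
Let $\Pi_j$ be the orthogonal projection on the configurations which are
constant on the cubes of level $j$, with $\Pi_{J+1}=0$. Then
\begin{equation}\label{U2}
U(x)=\frac12\langle x,Ax\rangle+\sum_iw(x_i)
+\frac12\sum_{j=1}^J\kappa_j2^{jd}\sum_{Q'}(\|\bar x_{Q'}\|-b_j)_+^2,
\end{equation}
where
$$
A=\sigma_0^{-2}\Pi_0-\sum_{j=1}^J\kappa_j\Pi_j
=\sum_{j=0}^J\sigma_j^{-2}(\Pi_j-\Pi_{j+1}).
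$$
Thus $U$ is even and convex, and (\ref{BL2}) applies. If $Q'$ has level $j$, it
shows that each coordinate of $\bar W_{Q'}$ is sub-Gaussian, with a variance
parameter bounded by the left side of (\ref{var}). We fix $\eta$ so small that
\begin{equation}\label{tail}
\P(\|\bar W_{Q'}\|>b_j/2)\le2D\exp(-c\ell_j^2/\eta^2)\le e^{-4\ell_j}.
\end{equation}
The same bound holds under the law $\P'$ obtained by deleting one term $w(x_i)$
from $U$. As $b_0=T_0=1$, we get $\P'(\|W_i\|>1/2)\le e^{-4\ell_0}\le1/2$.
Therefore, for every $f\ge0$,
\begin{equation}\label{wall}
Ef(W_i)=\frac{E'[f(W_i)e^{-w(W_i)}]}{E'e^{-w(W_i)}}\le2E'[f(W_i)e^{-w(W_i)}].
\end{equation}

{\em Point 1).} The tail bound follows from (\ref{wall}). The potential is
invariant under a common rotation of all the spins. It is also invariant under
the permutations of $Q$ which preserve the dyadic partitions, and these act
transitively on $Q$.

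{\em Point 2).} Let $Q'=Q_l(i)$ and fix the spins outside $Q'$. The conditional
density of the spins in $Q'$ is proportional to $e^{-U'+\Phi}$. Here $U'$
collects the terms of (\ref{U1}) which involve only sites of $Q'$, and
$$
\Phi=\sum_{l<j\le J}\kappa_j2^{jd}F_j(\bar x_{Q_j(i)}).
$$
As in (\ref{U2}), $U'-\frac12\sigma_l^{-2}\|x\|^2$ is convex. As a function of
the spins in $Q'$, $\Phi$ depends only on their sum. It is Lipschitz with
constant $2^{ld/2}\sum_{j>l}\kappa_jb_j$, and its Hessian is at most
$\sum_{j>l}\kappa_j2^{(l-j)d}\le\frac12\sigma_l^{-2}$.

For $0\le t\le1$ let $E_t$ refer to the density proportional to
$e^{-U'+t\Phi}$. Inequality (\ref{BL}) holds for it with
$A=\frac12\sigma_l^{-2}\,\mathrm{Id}$. By transitivity $E_tf(x_i)=E_t\bar f$,
where $\bar f=2^{-ld}\sum_{k\in Q'}f(x_k)$ is $2^{-ld/2}$-Lipschitz. By the
Cauchy--Schwarz inequality, (\ref{BL}) and (\ref{kappa}),
$$
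\Big|\frac d{dt}E_tf(x_i)\Big|=|\Cov_t(\bar f,\Phi)|
\le2\sigma_l^2\sum_{j>l}\kappa_jb_j\le C\sum_{j>l}\tau_j .
$$
So the conditional expectation $E_1f(x_i)$ is within $C\sum_{j>l}\tau_j$ of the
number $E_0f(x_i)$, which does not depend on the conditioning. This proves 2).

{\em Point 3).} By (\ref{growth}) we have $\|v\|\le b_j/2$ for all $j\le J$.
Assume that $\max_i\|W_i\|\le2-2\|v\|$. By (\ref{U2}), the second derivative of
$t\mapsto U(W+t\mathbf v)$ on $[0,1]$ is at most $\|v\|^2$ times
$$
\frac{2^{Jd}}{\sigma_J^2}+16\sum_i\frac{\ind{\|W_i\|>1/2}}{(2-\|W_i\|)^3}
+\sum_{j=1}^J\kappa_j2^{jd}\sum_{Q'}\ind{\|\bar W_{Q'}\|>b_j/2}.
$$
The first term equals $2^{Jd}\eta^{-2}T_J^{-2}$. By (\ref{wall}), the second
has expectation at most $C2^{Jd}e^{-4\ell_0}\le C2^{Jd}T_J^{-2}$. For the third
we use (\ref{kappa}), (\ref{tail}) and
$\ell_j^2e^{-4\ell_j}\le C(T_j/T_J)^3$. Its expectation is at most
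$$
C2^{Jd}\sum_{j=1}^J\frac{T_j-T_{j-1}}{T_J^3}\le C2^{Jd}T_J^{-2}.
$$
Taylor's formula ends the proof.\hfill$\Box$

\medskip
We now assemble a scalar stationary field. For a site $i$ and a level $J$, let
$u\in[0,1)^d$ be the position of $i$ in $Q_J(i)$, after this cube has been
rescaled to $[0,1)^d$. Let $e_i^J$ be the unit vector of $\R^D$ whose first
$D-1$ coordinates are $D^{-1/2}u^\alpha$, for the monomials $u^\alpha$ of
degree at most $d+1$, and whose last coordinate is nonnegative. A constant
shift of the spins in a cube then produces a polynomial shift of their
projections on the $e_i^J$. Rotation invariance ensures that the law of each
projection is the same at all sites.

Given $\omega$, put a copy of the vector of Lemma \ref{lem-gibbs} on each cube
of each level $J$, independently, and call $W^J_i$ the spin of level $J$ at the
site $i$. Let $(\xi_i)$ be independent uniform variables on $[-1/2,1/2]$,
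independent of all the rest. For weights $c_J\ge0$ with $\sum c_J\le1/4$,
define
\begin{equation}\label{field}
\varepsilon_i=\xi_i+\sum_{J\ge0}c_J\langle W^J_i,e^J_i\rangle .
\end{equation}

\begin{lemma}\label{lem-mixing}
The field (\ref{field}) is stationary, centered and bounded by $1$, and
$$
\phi_{\infty,1}(k)\le C\Big(\sum_Jc_J\Big)\sum_{j:\,2^j>k}\tau_j .
$$
\end{lemma}

\noindent{\em Proof of Lemma \ref{lem-mixing}.}
The first assertions are clear from the construction. Let $2^l\le k<2^{l+1}$.
Let $\mathcal G$ be generated by $\omega$ and by all the $\xi_i$ and $W_i^J$
with $i\notin Q_l(0)$. By (\ref{cube}) it contains $\F_{\{|i|\ge k\}}$. Given
$\mathcal G$, the variables $\xi_0,W_0^0,W_0^1,\dots$ are independent. For a
Borel set $V$, the map $t\mapsto\P(\xi_0+t\in V)$ is $1$-Lipschitz.

Replace, one $J$ at a time, the conditional law of $W_0^J$ by its unconditional
law. If $J\le l$ nothing changes. If $J>l$, point 2) of Lemma \ref{lem-gibbs}
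shows that $\P(\varepsilon_0\in V|\mathcal G)$ changes by at most
$Cc_J\sum_{j>l}\tau_j$. After all the replacements we obtain
$\P(\varepsilon_0\in V|\omega)$. By point 1) this does not depend on $\omega$,
so it equals $\P(\varepsilon_0\in V)$.\hfill$\Box$

\begin{lemma}\label{lem-test}
There is $c_*>0$, depending only on $d,s,B,C_0,\gamma$, with the following
property. Let $J\ge0$, $2^J\le H\le c_*n$ and $\delta>0$. Assume that
$c_0,\dots,c_J$ are positive, and put
$$
t_J=\frac\delta{c_J},\qquad t_l=\frac\delta{c_l}\Big(\frac{2^l}H\Big)^{d+2}
\quad(l<J).
$$
Suppose that $t_l\le c_*\min(b_l,(\log n)^{-2})$ for all $l\le J$, and that
\begin{equation}\label{budget}
\delta\le c_*\Big(\frac Hn\Big)^s,\qquad
H^d\sum_{l=0}^J\frac{t_l^2}{T_l^2}\le c_*\log\frac nH .
\end{equation}
Then, with the errors (\ref{field}), every estimator satisfies
$\sup_{g\in\Sigma}E\|\hat g-g\|_\infty\ge\delta/10$.
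\end{lemma}

\noindent{\em Proof of Lemma \ref{lem-test}.}
We follow the usual reduction to many hypotheses (see \cite{Tsybakov}). The
likelihood ratio has to be truncated, since the spins are bounded. Fix a smooth
function $\chi$ with compact support in $(0,1)^d$ and $\max|\chi|=1$. Put
$M=\lfloor n/H\rfloor^d$ disjoint cubes of side $H/n$ in $[0,1]^d$, with lowest
corners $x_1,\dots,x_M$, and let $f_r(x)=\delta\chi(n(x-x_r)/H)$. By
(\ref{budget}) these functions belong to $\Sigma$ if $c_*$ is small. The events
$\mathcal A_r=\{\|\hat g-f_r\|_\infty<\delta/2\}$ are disjoint. We argue
conditionally on $\omega$; all the bounds are uniform in $\omega$.

{\em Absorbing the signal.} Fix $r$ and let $G(y)=f_r(y/n)$, $y\in\R^d$. On each
cube of level $l$, let $\mathcal T_lG$ be the Taylor polynomial of $G$ of degree
$d+1$ at the lowest corner. Then $|G-\mathcal T_lG|\le C\delta(2^l/H)^{d+2}$,
and $\mathcal T_0G=G$ on $\Z^d$. Hence, on $\Z^d$,
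$$
G=\sum_{l=0}^JG_l,\qquad G_J=\mathcal T_JG,\qquad
G_l=\mathcal T_lG-\mathcal T_{l+1}G\quad(l<J).
$$
On each cube of level $l$, $G_l$ is a polynomial of degree at most $d+1$ bounded
by $Cc_lt_l$. It vanishes on all but $C(H/2^l)^d$ of these cubes. So there are
vectors $v_Q\in\R^D$, $Q\in\D_l$, with $\|v_Q\|\le Ct_l$, such that
$G_l(i)=c_l\langle v_Q,e_i^l\rangle$ for $i\in Q$. We take $v_Q=0$ when $G_l$
vanishes on $Q$.

Consequently the data under $f_r$ are obtained from formula (\ref{field}) by
adding $v_Q$ to the spins of level $l$ in $Q$, for all $l\le J$ and all
$Q\in\D_l$. Let $\P_0$ be the law of all the variables $\xi_i,W_i^l$, and let
$\P_r$ be their law after this shift. The data are one and the same function of
these variables in the two cases.

{\em The likelihood ratio.} Let $W_Q$ be the spins attached to $Q$ and $U_Q$
their potential. Under $\P_r$, the variable $\log(d\P_r/d\P_0)$, taken as
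$+\infty$ on the singular part, has the law of
$$
\sum_Q\big(U_Q(W_Q+\mathbf v_Q)-U_Q(W_Q)\big)=Z_1+Z_2,\qquad
Z_1=\sum_Q\langle\nabla U_Q(W_Q),\mathbf v_Q\rangle,
$$
where the $W_Q$ are unshifted. The variable $Z_1$ is symmetric, because $U_Q$ is
even. By convexity, $Z_2$ is a sum of nonnegative terms.

Let $\mathcal B$ be the event that, for every $Q$, all the spins of $W_Q$ have
norm at most $2-2\|v_Q\|$. At most $Cn^{d+1}$ spins are shifted, and
$\|v_Q\|\le Cc_*(\log n)^{-2}$. Point 1) of Lemma \ref{lem-gibbs} gives
$\P(\mathcal B^c)\le1/8$ if $c_*$ is small. Since $\|v_Q\|\le Cc_*b_l$, point 3)
applies and gives
$$
E(Z_2\mathbf 1_{\mathcal B})\le C\sum_{l=0}^J\Big(\frac H{2^l}\Big)^d\,
\frac{2^{ld}t_l^2}{T_l^2}\le\frac1{16}\log M .
$$
By Markov's inequality,
$\P(Z_1+Z_2\le\frac12\log M)\ge\frac12-\frac18-\frac18=\frac14$. It follows that
$\P_r(\mathcal A_r)\le\frac34+\sqrt M\,\P_0(\mathcal A_r)$, whence
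$$
\frac1M\sum_{r=1}^M\P_r(\mathcal A_r)\le\frac34+\frac1{\sqrt M}\le\frac45 .
$$
After integration in $\omega$, we find an $r$ for which the error is at least
$\delta/2$ with probability at least $1/5$.\hfill$\Box$

\subsection{Errors which hide a constant}
For independent observations, the mean of a heavy-tailed law is hard to
estimate because a rare large value may be absent from the sample (see Devroye
et al.\ \cite{DLLO}). Dependence allows the large values to cluster, so that
they can be more frequent and still be absent. The right clusters are produced
by Mandelbrot's fractal percolation \cite{Mandelbrot}. The bound on $z_J$ below
is an elementary case of the capacity estimate of Lyons \cite{Lyons}.

\begin{lemma}\label{lem-perco}
For every nonincreasing $\theta$ and every $1<p\le\infty$, we have
$R_n\ge c\,\pi_n^{1-1/p}$.
\end{lemma}

\noindent{\em Proof of Lemma \ref{lem-perco}.}
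Let $n\le2^J<2n$ and put
$$
q=\frac1{4\cdot2^{Jd}}\Big(1+\frac14\sum_{j<J}2^{jd}\theta(2^{j+1})\Big),
\qquad q_J=q,\qquad q_j=q+\frac{\theta(2^{j+1})}2\quad(0\le j<J).
$$
Then $q\asymp\pi_n$, $q\le1/2$ and $1\ge q_0\ge\dots\ge q_J$. Given $\omega$,
attach independent Bernoulli variables $\zeta_Q$ to the cubes of level at most
$J$. Their parameter is $q_0$ at level $0$ and $q_j/q_{j-1}$ at level $j\ge1$.
Set $I_i^j=\prod_{l\le j}\zeta_{Q_l(i)}$ and $I_i=I_i^J$. The field $I$ is
stationary, and $E(I_i^j|\omega)=q_j$.

{\em Empty cubes.} Let $z_j$ be the probability that $I^j$ does not vanish
identically on a given cube of level $j$. Then $z_0=q_0$ and
$$
z_j=\frac{q_j}{q_{j-1}}\big(1-(1-z_{j-1})^{2^d}\big)
\le\frac{q_j}{q_{j-1}}\cdot\frac{2^dz_{j-1}}{1+z_{j-1}/2},
$$
because $1-(1-z)^{2^d}\le2^{d-1}(1-(1-z)^2)$. The numbers $M_j=2^{jd}q_j/z_j$
therefore satisfy $M_0=1$ and $M_j\ge M_{j-1}+2^{(j-1)d}q_{j-1}/2$. Hence
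$M_J\ge4\cdot2^{Jd}q$, that is $z_J\le1/4$. Looking at one subcube of level
$j$, we also see that $z_J\ge z_jq/q_j$.

{\em Mixing.} We claim that, for $l\le J$,
\begin{equation}\label{perco}
\big|\P(I_0=1\,|\,\omega,\ I_i;\,i\notin Q_l(0))-q\big|\le q_l-q .
\end{equation}
Fix the conditioning. Let $j$ be the largest level in $\{l,\dots,J\}$ such that
$I$ vanishes on $Q_j(0)\setminus Q_l(0)$. Then $\zeta_{Q_{j'}(0)}=1$ for
$j<j'\le J$. The only information on the variables attached to the subcubes of
$Q_j(0)$ is the event $\mathcal B$ that $I^j$ vanishes on
$Q_j(0)\setminus Q_l(0)$. This event has probability at least $1-z_j$. The
conditional probability in (\ref{perco}) thus equals
$$
q_l\,\P\big(\zeta_{Q_{j'}(0)}=1\text{ for }l<j'\le j\,\big|\,\mathcal B\big)
\in\Big[q_l-\frac{q_l-q_j}{1-z_j},\ q_l\Big].
$$
If $q_l\le2q$ then $z_j\le z_Jq_j/q\le1/2$, and the lower endpoint is at least
$2q-q_l$. If $q_l>2q$ then $2q-q_l$ is negative. This proves (\ref{perco}). By
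(\ref{cube}), the coefficients of $I$ satisfy $\phi_{\infty,1}(k)\le\theta(k)$
for all $k$; they vanish for $k\ge2^J$.

{\em Two models.} Let $\lambda=\min(B,1/2)$. The field
$\varepsilon=\lambda q^{-1/p}(I-q)$ belongs to $\Err_p(\theta)$, and the
constant function $g=\lambda q^{1-1/p}$ belongs to $\Sigma$. The corresponding
data are $Y=\lambda q^{-1/p}I$. As $\Lambda_n$ meets at most $2^d$ cubes of
level $J$, these data vanish identically with probability at least
$(3/4)^{2^d}$. The pair $g=0$, $\varepsilon=0$ gives the same data. When the
data vanish, any estimator is at distance at least $\lambda q^{1-1/p}/2$ from
one of the two functions. The lemma follows.\hfill$\Box$

\subsection{Proof of Theorem \ref{th-rate}}
{\em Upper bound.} We apply Proposition \ref{prop-upper}. For $p\le2$ there is
nothing to add. For $p=\infty$ we have $u_n=n^{-d/2}\Theta(n)\le Cr_n$. Let
$2<p<\infty$, and let $-a$ be the index of regular variation of $\theta$. If
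$a(1-1/p)<d/2$, Karamata's theorem gives
$u_n\le C\theta(n)^{1-1/p}\le C\pi_n^{1-1/p}$. Otherwise $u_n=n^{-d/2+o(1)}$,
which is $o(r_n)$ by (\ref{elementary}).

{\em Lower bound.} In view of Lemma \ref{lem-perco}, it suffices to prove that
$R_n\ge cr_n$. We may assume that $\gamma<d/2$ in \textbf{C3)}. Take
$\tau_j=\theta(2^j)$, so that $T_j\asymp\Theta(2^j)$. Since
$2^{jd/2}\theta(2^j)\le T_j$, condition \textbf{C3)} implies (\ref{growth}). It
also implies $\sum_{2^j>k}\tau_j\le C\theta(k)$.

Let $J$ be the least integer such that $(2^J/\nu_n)^s\ge b_J$. For large $n$ we
have $J\ge1$, and since $b_{J-1}\le2^{d/2}b_J$ we get
$(2^J/\nu_n)^s\asymp b_J$. From $2^{-Jd/2}\le b_J\le C_02^{-\gamma J}$ we deduce
$$
\nu_n^{2s/(2s+d)}\le2^J\le C\nu_n^{s/(s+\gamma)} .
$$
Taking $L=2^J$ in (\ref{def-r}) shows that $r_n\le Cb_J$.

Choose $c_l=c\,2^{l-J}$ for $l\le J$ and $c_l=0$ for $l>J$. If $c$ is small,
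Lemma \ref{lem-mixing} shows that the field (\ref{field}) belongs to
$\Err_\infty(\theta)\subset\Err_p(\theta)$. We apply Lemma \ref{lem-test} with
$H=2^J(\log n)^{1/d}$ and $\delta=c'b_J$. Then $(H/n)^s\ge b_J$ and
$\log(n/H)\asymp\log n$, and $b_J$ is at most a negative power of $n$.
Furthermore
$$
t_l\le Cc'b_J2^{-(d+1)(J-l)},\qquad b_l\ge b_J/C_0,\qquad
T_l\ge2^{-(J-l)d/2}T_J/C_0 .
$$
Therefore
$$
H^d\sum_{l\le J}\frac{t_l^2}{T_l^2}\le Cc'^2\,\frac{H^db_J^2}{T_J^2}
=Cc'^2\log n .
$$
All the assumptions of Lemma \ref{lem-test} hold if $c'$ is small and $n$ is
large. Hence $R_n\ge c'b_J/10\ge cr_n$.\hfill$\Box$

\subsection{Proof of Theorem \ref{th-iff}}
The sequence $\theta=0$ satisfies \textbf{C3)}. The lower bound just proved,
applied to it, shows that $R_n\ge c\rho_n$ for every $\theta$.

Assume \textbf{C1)} and \textbf{C2)}. Then $r_n\asymp\rho_n$. If $p\le2$, then
$u_n=O[\rho_n]$ by \textbf{C2)}. If $p>2$, then \textbf{C2)} and
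(\ref{elementary}) give $\theta(k)^{1-1/p}=O[\rho_k]$. As $ds/(2s+d)<d/2$,
summation in $k$ again gives $u_n=O[\rho_n]$. Proposition \ref{prop-upper}
yields $R_n=O[\rho_n]$.

Conversely, \textbf{C2)} is necessary by Lemma \ref{lem-perco}. The necessity
of \textbf{C1)} follows from point 2), which we now prove.

Assume that \textbf{C1)} fails, and let $\theta'(k)=\min(\theta(k),k^{-d/2})$.
Then
$$
\sum_j2^{jd/2}\theta'(2^j)=\sum_j\min\big(2^{jd/2}\theta(2^j),1\big)=\infty .
$$
Take $\tau_j=\theta'(2^j)-\theta'(2^{j+1})$. We have
$\theta'(2^j)=\sum_{l\ge j}\tau_l$. Hence $\sum_{2^j>k}\tau_j\le\theta(k)$, and
exchanging the order of summation shows that $T_j\to\infty$. Moreover
$2^{jd/2}\tau_j\le1$, so that $T_{j'}\le(1+j'-j)T_j$ for $j'\ge j$. Thus
(\ref{growth}) holds with $\gamma=d/4$.

Since $T_j\to\infty$, we can choose positive weights $c_l$, with an arbitrarily
small sum, such that $\sup_lc_lT_l=\infty$. By Lemma \ref{lem-mixing} the field
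(\ref{field}) then belongs to $\Err_\infty(\theta)$. It does not depend on $n$.

Fix $J$ and let $\lambda=c_JT_J$. Define $H$ and $\delta$ by
$$
\Big(\frac Hn\Big)^s=\lambda\Big(\frac{\log n}{H^d}\Big)^{1/2},\qquad
\delta=c'\Big(\frac Hn\Big)^s=c'\lambda^{2s/(2s+d)}\rho_n .
$$
As $n\to\infty$, $H$ tends to infinity and each $t_l$ is at most a negative
power of $n$. Also $t_l/t_J\to0$ for $l<J$. Consequently
$$
H^d\sum_{l\le J}\frac{t_l^2}{T_l^2}\sim c'^2\log n,\qquad
\log\frac nH\sim\frac d{2s+d}\log n .
$$
Lemma \ref{lem-test} applies for large $n$, with a constant $c'$ which does not
depend on $J$. It gives
$$
\liminf_{n\to\infty}\ \rho_n^{-1}\inf_{\hat g}\sup_{g\in\Sigma}
E\|\hat g-g\|_\infty\ge\frac{c'}{10}\,(c_JT_J)^{2s/(2s+d)} .
$$
Taking the supremum over $J$ proves point 2).\hfill$\Box$

\subsection{Proof of Corollary \ref{cor}}
The sequence $k^{-a}$ satisfies \textbf{C3)} and is regularly varying. The order
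of $\Theta(L)$ is $1$, $\log L$ or $L^{d/2-a}$, according as $a>d/2$, $a=d/2$ or
$a<d/2$. Balancing the two terms in (\ref{def-r}) gives $r_n$, and the order of
$\pi_n$ is immediate. Condition \textbf{C1)} means $a>d/2$. Condition
\textbf{C2)} means $(1-1/p)\min(a,d)\ge ds/(2s+d)$. Equality is allowed even for
$a=d$, since in that case $\pi_n^{1-1/p}\asymp\rho_n$.\hfill$\Box$

\subsection{Proof of Corollary \ref{cor-kernel}}
Write $g_n(x)=\sum_ia_i(x)Y_i$. For large $n$ the number of nonzero weights is
of order $(nh_n)^d=L_n^d\log n$, uniformly in $x$. Hence $|a(x)|_1=1$ and
$|a(x)|_2\le C(L_n^d\log n)^{-1/2}$. The bias is at most $Ch_n^s\le Cr_n$.

The hyperplanes $x_l=j/n\pm h_n$ and $x_l=jn^{-d-2}$, $j\in\Z$, cut $[0,1]^d$
into polynomially many cells, counting those of lower dimension. On each cell
the support of $a(x)$ is constant, and $|a(x)-a(x')|_1\le Cn^{-d-2}/h_n\le Cr_n$.
Apply Proposition \ref{prop-exp} at one point of each cell, with $L=L_n$ and
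with $t$ a large multiple of $\log n$. This gives
$$
\P\Big(\sup_x\Big|\sum_ia_i(x)\varepsilon_i\Big|>Cr_n\Big)\le n^{-d-2}.
$$
The supremum is bounded by $1$ and does not involve $g$. The bound in
expectation follows, and so does the almost sure bound by the Borel--Cantelli
lemma.\hfill$\Box$

\end{document}
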